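# A SHORT CONVERGENCE PROOF FOR LOOKAHEAD SHARPNESS-AWARE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

EG-SAM, OG-SAM and AO-SAM add a lookahead step to Sharpness-Aware Minimization (SAM). Their main guarantee is an $O(1/\sqrt T+1/\sqrt{Tb})$ bound on the average squared gradient norm after $T$ iterations with batch size $b$. However, the existing argument treats the three methods separately and passes through ten lemmas. We derive all three guarantees from one identity, obtained by subtracting from the update direction the minibatch noise at the *unperturbed* weights. The proof needs no auxiliary lemma and does not distinguish between the methods. It gives explicit constants under the original parameter choices, and needs no bound on the gradients once $T\ge16\beta^2$, where $\beta$ is the smoothness constant.

## 1 INTRODUCTION

Over-parameterized networks can fit their training data in many ways, and flat solutions often generalize well. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) seeks such solutions by evaluating each gradient at adversarially perturbed weights. The manuscript *Lookahead Sharpness-Aware Minimization* (Anonymous, n.d.), which we call the source paper, combines this perturbation with extrapolation.[^1] Its Theorems 4.6–4.8 state that the resulting methods, EG-SAM, OG-SAM and AO-SAM, keep the convergence rate of SAM on smooth non-convex losses.

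Three features complicate the analysis. The perturbation and the update share a minibatch, so the update is biased. OG-SAM reuses its previous direction, so the bias depends on the past. Finally, AO-SAM inspects the current minibatch before choosing which update to make.

In this paper, we show that these features need no separate treatment. Our contributions are as follows:

(i) We reduce the three methods to one inequality on the distance between the current weights and the point where the gradient is evaluated.

(ii) We prove convergence of every method satisfying this inequality, using one identity and three elementary estimates. This yields Theorems 4.6–4.8 of the source paper for every $T$ and $b$.

(iii) The same proof removes the bounded-gradient assumption from the asymptotic rate, and gives $O(1/T+1/\sqrt{Tb})$ when the learning rate is tuned.

[^1]: Yu et al. (2024) appears to be the published version. All numbering and all comparisons of proofs here refer to the manuscript. Its propositions on a continuous-time model for quadratic losses are separate results, which we do not consider.

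## 2 BACKGROUND

Let $L=\frac1n\sum_{i=1}^n\ell_i$ be the training loss on $\mathbb R^m$. At iteration $t$, a minibatch $I_t$ of size $b$ is drawn uniformly, with or without replacement, and independently of earlier minibatches. We write

$$L_t=\frac1b\sum_{i\in I_t}\ell_i,\qquad s_t=\nabla L_t(w_{t-1}).$$

**Sharpness-Aware Minimization (SAM).** With learning rate $\eta$ and radius $\rho$, the SAM update is

$$\epsilon_t=\rho\,s_t/\|s_t\|,\qquad w_t=w_{t-1}-\eta\nabla L_t(w_{t-1}+\epsilon_t),\tag{1}$$

where $\epsilon_t=0$ if $s_t=0$. Andriushchenko & Flammarion (2022) analyze the unnormalized version through an alignment lemma followed by a descent lemma. Jiang et al. (2023) allow switching between SAM and SGD steps. Li & Giannakis (2023) show, without bounded gradients, that *any* perturbation of norm $\rho\propto T^{-1/2}$ gives the rate of SGD. We adopt their view that only the size of the perturbation matters. Oikonomou & Loizou (2025) cover normalized and unnormalized SAM under a weaker noise condition.

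**Extra-Gradient (EG) and Optimistic Gradient (OG).** EG (Korpelevich, 1976) evaluates the gradient after a trial step along the current negative gradient. OG (Popov, 1980) uses the previous update direction for the trial step. For stochastic non-convex minimization, Mishchenko et al. (2020) analyze EG with $\eta\le1/(4\beta)$, and Lin et al. (2020) analyze extrapolation from past gradients. Neither includes the perturbation in (1).

**Inexact Gradient Descent.** Khanh et al. (2024) treat deterministic SAM and EG as inexact gradient methods. A very short deterministic argument is Lemma 1 of Adly & Le (2026), which combines the descent inequality with the polarization identity. For stochastic methods, polarization is usually applied to the conditional mean of the update, and the spare square can absorb errors from stale gradients (Lian et al., 2015). Ajalloeian & Stich (2020) give a general theory of biased SGD, but note that their bias condition does not cover dependence on past gradients.

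## 3 LOOKAHEAD AS A DISPLACEMENT

### 3.1 EG-SAM, OG-SAM, AND AO-SAM

Starting from a fixed $w_0$ and $g_0=0$, Algorithms 1–3 of the source paper all have the form[^2]

$$g_t=\nabla L_t(w_{t-1}+d_t),\qquad w_t=w_{t-1}-\eta g_t.\tag{2}$$

They differ only in the displacement $d_t$, shown in Table 1.

Table 1: The displacements. The threshold $\tau_t$ is computed from $\|s_1\|,\dots,\|s_t\|$, and its formula plays no role below.

| Method | $d_t$ |
|---|---|
| EG-SAM | $\epsilon_t-\eta s_t$ |
| OG-SAM | $\epsilon_t-\eta g_{t-1}$ |
| AO-SAM | $\epsilon_t-\eta g_{t-1}$ if $\lVert s_t\rVert^2\ge\tau_t$, and $0$ otherwise |

[^2]: The printed Algorithm 3 evaluates its first gradient at $w_t$ before $w_t$ is defined. We read this as the current iterate $w_{t-1}$. It also leaves $g_0$ unspecified; Remark A.1 covers any choice.

### 3.2 A COMMON BOUND

Since $\|\epsilon_t\|\le\rho$, every row of Table 1 satisfies

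$$\|d_t\|\le\rho+\eta\max\{\|s_t\|,\|g_{t-1}\|\}.\tag{3}$$

We call (2) a *lookahead scheme* if each $d_t$ is a function of $I_1,\dots,I_t$ satisfying (3). In particular, $d_t$ may depend arbitrarily on the current minibatch. SGD and SAM are also lookahead schemes.

## 4 ANALYSIS

### 4.1 CONVERGENCE ANALYSIS

We work under the assumptions of the source paper. Here $\mathbb E_i$ denotes the average over $i\in\{1,\dots,n\}$.

**Assumption 4.1.** *(Variance) For every $w$, $\mathbb E_i\|\nabla\ell_i(w)-\nabla L(w)\|^2\le\sigma^2$.*

**Assumption 4.2.** *(Smoothness) Each $\nabla\ell_i$ is $\beta$-Lipschitz, with $\beta>0$.*

**Assumption 4.3.** *(Gradient bound) For every $w$, $\mathbb E_i\|\nabla\ell_i(w)\|^2\le G^2$.*

The source paper names the last assumption a gradient bound but prints $\ell_i$ in place of $\nabla\ell_i$. Remark A.2 covers the literal reading too.

Throughout, $\Delta:=L(w_0)-\inf L$ is finite. The source paper uses this implicitly when it telescopes the loss. It cannot be omitted, since a non-constant linear loss satisfies Assumptions 4.1–4.3 and has a constant nonzero gradient.

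The following theorem covers all lookahead schemes. Both results of this section are proved in Appendix A.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, every lookahead scheme with $0<\eta\le\frac1{4\beta}$ and $\rho\ge0$ satisfies, for every $N\ge1$,*

$$\frac1N\sum_{t=0}^{N-1}\mathbb E\|\nabla L(w_t)\|^2\le\frac{8\Delta}{\eta N}+8\beta^2\rho^2+\frac{24\eta\beta\sigma^2}{b}.\tag{4}$$

Substituting the original parameters gives the three theorems of the source paper.

**Theorem 4.5** (Theorems 4.6–4.8 of the source paper). *Let Assumptions 4.1–4.3 hold, let $T\ge1$, and run one of the following:*

- *EG-SAM with $\eta=\min(\frac1{\sqrt T},\frac1{2\beta})$ and $\rho=\frac1{\sqrt T}$;*
- *OG-SAM with $\eta=\rho=\min(\frac1{\sqrt T},\frac1\beta)$;*
- *AO-SAM with $\eta=\min(\frac1{\sqrt T},\frac1{2\beta})$ and $\rho=\min(\frac1{\sqrt T},\frac1\beta)$.*

*Then*

$$\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla L(w_t)\|^2\le
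\begin{cases}
\dfrac{8\Delta+4\beta}{\sqrt T}+\dfrac{48\beta\sigma^2}{b\sqrt T}, & T\ge16\beta^2,\\[2ex]
\dfrac{8\beta G^2}{\sqrt T}, & T<16\beta^2.
\end{cases}\tag{5}$$

*In particular, the left side is $O\big(\frac1{\sqrt T}+\frac1{b\sqrt T}\big)$, and hence $O\big(\frac1{\sqrt T}+\frac1{\sqrt{Tb}}\big)$. The first case does not require Assumption 4.3.*

Other parameter choices can be read off from (4). If $\Delta,\sigma>0$, taking $N=T$, $\rho\le1/\sqrt T$ and $\eta=\min\big(\frac1{4\beta},\sqrt{b\Delta/(\beta\sigma^2T)}\big)$ bounds its right side by

$$\frac{32\beta\Delta+8\beta^2}{T}+32\sigma\sqrt{\frac{\beta\Delta}{Tb}}.$$

Thus the whole leading term decreases with the batch size. For fixed $\rho$, a term of order $\beta^2\rho^2$ is unavoidable already for SAM (Si & Yun, 2023).

### 4.2 COMPARISON WITH EARLIER PROOFS

The source paper handles EG-SAM by alignment and descent estimates (Lemmas A.5–A.7).[^3] For OG-SAM it studies a two-step recursion for the extrapolated weights and transfers the result back to the iterates (Lemmas A.8–A.14). For AO-SAM it splits the iterations into three types and also invokes a convergence theorem for SGD. None of these steps is needed here.

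The short arguments in Section 2 do not directly replace them. Reducing to a fixed perturbation radius, as in Li & Giannakis (2023), requires a pathwise bound on $d_t$. Assumption 4.3 gives only $\|\nabla\ell_i\|\le\sqrt n\,G$, so that route makes the constants depend on $n$. The deterministic argument of Adly & Le (2026) leaves the error $\|g_t-\nabla L(w_{t-1})\|^2$. With minibatches, this contains the full sampling noise and does not vanish as $\eta,\rho\to0$.

Our proof keeps the deterministic argument but applies polarization to

$$u_t=\nabla L_t(w_{t-1}+d_t)-\nabla L_t(w_{t-1})+\nabla L(w_{t-1}).$$

This vector has the form of the SVRG estimator (Johnson & Zhang, 2013), although here it is only a device of the proof. In expectation, it has the same inner product with $\nabla L(w_{t-1})$ as $g_t$ does. On every sample path, it lies within $\beta\|d_t\|$ of $\nabla L(w_{t-1})$. Consequently, we never need the conditional mean or variance of $g_t$, or the probability that AO-SAM switches.

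[^3]: Lemma A.5 there is incorrect as printed. For $L(w)=w^2/2$, $\beta=1$, $w=2$ and $\rho=\eta>0$, it asserts $4-2\eta\ge4+2\eta$. Our proof shows that the theorem holds nevertheless.

## 5 CONCLUSION

In this paper, we gave one short proof of the convergence rates of EG-SAM, OG-SAM and AO-SAM. It uses only the length of the lookahead displacement, together with the minibatch noise at the current weights. It therefore also applies to any other perturbation direction or switching rule that respects (3).

## REFERENCES

Samir Adly and Ba Khiet Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. *arXiv:2608.06692*, 2026.

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

Maksym Andriushchenko and Nicolas Flammarion. Towards understanding sharpness-aware minimization. In *ICML*, 2022.

Anonymous. Lookahead sharpness-aware minimization. Manuscript under double-blind review, n.d.

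Pierre Foret, Ariel Kleiner, Hossein Mobahi, and Behnam Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *ICLR*, 2021.

Weisen Jiang, Hansi Yang, Yu Zhang, and James Kwok. An adaptive policy to employ sharpness-aware minimization. In *ICLR*, 2023.

Rie Johnson and Tong Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

Pham Duy Khanh, Hoang-Chau Luong, Boris S. Mordukhovich, and Dat Ba Tran. Fundamental convergence analysis of sharpness-aware minimization. In *NeurIPS*, 2024.

Galina M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12:747–756, 1976.

Bingcong Li and Georgios B. Giannakis. Enhancing sharpness-aware optimization through variance suppression. In *NeurIPS*, 2023.

Xiangru Lian, Yijun Huang, Yuncheng Li, and Ji Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. In *NeurIPS*, 2015.

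Tao Lin, Lingjing Kong, Sebastian U. Stich, and Martin Jaggi. Extrapolation for large-batch training in deep learning. In *ICML*, 2020.

Konstantin Mishchenko, Dmitry Kovalev, Egor Shulgin, Peter Richtárik, and Yura Malitsky. Revisiting stochastic extragradient. In *AISTATS*, 2020.

Dimitris Oikonomou and Nicolas Loizou. Sharpness-aware minimization: General analysis and improved rates. In *ICLR*, 2025.

Leonid D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes of the Academy of Sciences of the USSR*, 1980.

Dongkuk Si and Chulhee Yun. Practical sharpness-aware minimization cannot converge all the way to optima. In *NeurIPS*, 2023.

Runsheng Yu, Youzhi Zhang, and James T. Kwok. Improving sharpness-aware minimization by lookahead. In *ICML*, PMLR 235:57776–57802, 2024.

## A PROOFS

### A.1 CONVERGENCE OF LOOKAHEAD SCHEMES

For random sequences $x=(x_t)_{t=1}^N$ and $y=(y_t)_{t=1}^N$, write

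$$\langle x,y\rangle_N=\frac1N\sum_{t=1}^N\mathbb E\langle x_t,y_t\rangle,\qquad\|x\|_N^2=\langle x,x\rangle_N.$$

There are finitely many sequences of minibatches, so all expectations below are finite.

*Proof of Theorem 4.4.* Put

$$a_t=\nabla L(w_{t-1}),\qquad\xi_t=s_t-a_t,\qquad u_t=g_t-\xi_t.$$

The minibatch $I_t$ is independent of $w_{t-1}$. Given $w_{t-1}$, the sampling error $\xi_t$ therefore has mean zero and, by Assumption 4.1, second moment at most $\sigma^2/b$. Hence $\langle a,\xi\rangle_N=0$ and $\|\xi\|_N^2\le\sigma^2/b$. Since $u-a=g-s$, polarization gives

$$Q:=\|a\|_N^2+\|u\|_N^2=2\langle a,u\rangle_N+\|u-a\|_N^2=2\langle a,g\rangle_N+\|g-s\|_N^2.\tag{6}$$

We bound the last two terms using $M:=\|s\|_N^2+\|g\|_N^2$.

First, smoothness gives $L(w_t)\le L(w_{t-1})-\eta\langle a_t,g_t\rangle+\frac{\beta\eta^2}{2}\|g_t\|^2$. Summing over $t$ and taking expectations,

$$2\langle a,g\rangle_N\le\frac{2\Delta}{\eta N}+\eta\beta M.\tag{7}$$

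Second, $\nabla L_t$ is $\beta$-Lipschitz, so (3) gives

$$\|g_t-s_t\|^2\le\beta^2\|d_t\|^2\le2\beta^2\rho^2+2\eta^2\beta^2\big(\|s_t\|^2+\|g_{t-1}\|^2\big).$$

Averaging and using $g_0=0$,

$$\|g-s\|_N^2\le2\beta^2\rho^2+2\eta^2\beta^2M.\tag{8}$$

Third, $s=a+\xi$ and $g=u+\xi$, so

$$M\le2Q+4\sigma^2/b.\tag{9}$$

Insert (7)–(9) into (6). As $\eta\beta\le\frac14$, we have $\eta\beta+2\eta^2\beta^2\le\frac32\eta\beta$, and thus

$$Q\le\frac{2\Delta}{\eta N}+2\beta^2\rho^2+\frac32\eta\beta M\le\frac{2\Delta}{\eta N}+2\beta^2\rho^2+\frac{6\eta\beta\sigma^2}{b}+\frac34Q.$$

Subtract $\frac34Q$ and multiply by $4$. The left side of (4) is $\|a\|_N^2\le Q$, which completes the proof. □

**Remark A.1.** A fixed $g_0\ne0$ adds $2\eta^2\beta^2\|g_0\|^2/N$ to (8), and hence at most $\|g_0\|^2/(2N)$ to (4). The rates are unchanged.

### A.2 EG-SAM, OG-SAM, AND AO-SAM CONVERGENCE

*Proof of Theorem 4.5.* If $T\ge16\beta^2$, all three parameter choices reduce to $\eta=\rho=1/\sqrt T\le1/(4\beta)$. To include $w_T$ in the sum, append one step with $d_{T+1}=0$. Apply (4) with $N=T+1$ and multiply by $N/T\le2$:

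$$\frac1T\sum_{t=0}^T\mathbb E\|\nabla L(w_t)\|^2\le\frac{8\Delta}{\sqrt T}+\frac{16\beta^2}{T}+\frac{48\beta\sigma^2}{b\sqrt T}.$$

Since $16\beta^2/T\le4\beta/\sqrt T$, this gives the first case of (5).

If $T<16\beta^2$, Assumption 4.3 and Jensen's inequality give $\|\nabla L(w)\|^2\le G^2$ for all $w$. The left side of (5) is then at most $2G^2\le8\beta G^2/\sqrt T$. □

**Remark A.2.** Suppose Assumption 4.3 is read as printed in the source paper, namely $\mathbb E_i|\ell_i(w)|^2\le G^2$. Then $|L|\le G$, so $\Delta\le2G$, and smoothness gives

$$\|\nabla L(w)\|^2\le2\beta\big[L(w)-L\big(w-\nabla L(w)/\beta\big)\big]\le4\beta G.$$

Theorem 4.5 therefore holds under this reading too, with $4\beta G$ in place of $G^2$ in the second case of (5).
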